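# AN OPTIMAL STOPPING FORMULA FOR THE COST OF RANDOMIZED TRACES AND OF GCV UNDER A REGULAR LIMITING SPECTRUM

Claude

*Autonomous unpublished manuscript*

The fast versions of GCV and $C_L$ studied by Girard (1991) replace the trace of the smoothing matrix by a random quadratic form. We ask how accurately this trace, or any other sum $\operatorname{tr}g(A)$, can be obtained by an arbitrary adaptive algorithm from $K$ products with the $n\times n$ matrix $A$. We assume that the eigenvalue distribution approaches a Muckenhoupt $A_2$ density on an interval, that $g$ is analytic, and that $\log n\ll K\ll n^{1/5}$. The local minimax error is then determined, up to constants independent of $g$, by an optimal stopping problem: one product is worth one probe of a ridge smoother whose complex parameter is a stopped Brownian motion. Linear recursions driven by fresh noise attain the bound. Block Krylov methods with prescribed depths do not: on polynomials of degree $d$, their worst loss is of exact order $\log d$. For the ridge trace and spectra of Marchenko–Pastur type, we obtain the exact constant. The formula also gives the best accuracy with which a nondegenerate GCV choice can be reproduced.

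*AMS subject classifications.* Primary 62J07, 65C05; secondary 65F60, 30H10, 68Q17.

*Key words and phrases.* GCV, ridge regression, randomized trace, matrix–vector products, local minimax, optimal stopping, inner function.

## 1. Introduction.

Consider the linear model $\mathbf y=X\boldsymbol\beta+\mathbf e$, where $X$ has $n$ rows and $\mathbf e\sim\mathcal N(0,\sigma^2I)$. With $A=XX^t$, the ridge fit is $M(h)\mathbf y$, where $M(h)=A(A+hI)^{-1}$. The parameter $h$ is commonly taken to minimize

$$\mathrm{GCV}(h)=\frac{n^{-1}\|(A+hI)^{-1}\mathbf y\|^2}{[n^{-1}\operatorname{tr}(A+hI)^{-1}]^2}\tag{1.1}$$

[Craven and Wahba (1979)], or Mallows' $C_L$, which involves the same trace. For large $n$, the trace is the expensive term. Girard (1989) replaced $\operatorname{tr}M(h)$ by $n\langle\mathbf w,M(h)\mathbf w\rangle/\langle\mathbf w,\mathbf w\rangle$, where the *probe* $\mathbf w$ is standard normal; see also Hutchinson (1989). Girard (1991) proved that one probe preserves the asymptotic optimality established by Li (1986), and asked for a finer comparison with the exact criterion. Such a comparison was made for kernel regression in Girard (1998).

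These results count a probe as one unit of work. When $A$ is available only through products $\mathbf v\mapsto A\mathbf v$, each probe requires an iterative solution, and the same products could be spent in many other ways. The underlying question is then: what is the least error attainable for a given amount of work? We treat a general sum $\operatorname{tr}g(A)$, since other smoothers and other criteria lead to other functions $g$.

An *algorithm* chooses $K=K_n$ vectors successively, as measurable functions of the previous answers and of a random seed. It receives their products with $A$ and returns a number $\hat\tau$. Arithmetic is exact and only products are counted.

Fix a probability measure $\mu$ on $[a,b]$, a compact interval $J\supset[a,b]$, and a real function $g$ analytic near $J$. Let $\mathcal A_n(\delta)$ be the set of symmetric $n\times n$ matrices with spectrum in $J$ whose eigenvalue distribution $\mu_A$ is within $\delta$ of $\mu$ in the bounded Lipschitz distance. Put

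$$\overline V(g)=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \frac Kn\ \inf_{\text{algorithms}}\ \sup_{A\in\mathcal A_n(\delta)}E\big(\hat\tau-\operatorname{tr}g(A)\big)^2,\tag{1.2}$$

and define $\underline V(g)$ in the same way with $\liminf$. Below, Var and Cov of functions of $x$ refer to $\mu$. One exactly computed normalized probe has variance about $2n\operatorname{Var}g$. Thus $V(g)/(2\operatorname{Var}g)$ is the price, in products, of the accuracy of one probe.

Lower bounds for $g(x)=x$ were given by Wimmer, Wu and Zhang (2014), Meyer, Musco, Musco and Woodruff (2021) and Woodruff, Zhang and Zhang (2022). For nonlinear $g$, the closest results are those of Chewi, de Dios Pont, Li, Lu and Narayanan (2024) and Dereziński, Epperly and Meyer (2026). They show that $K$ must be at least of the order of the degree needed to approximate $g$. Their argument grants the algorithm $K$ probes, each iterated $K$ times, so it does not give the price of a probe. Upper bounds come from stochastic Lanczos quadrature [Ubaru, Chen and Saad (2017)] and from giving unequal depths to the probes [Han, Avron and Shin (2018), Hallman and Troester (2022)].

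The aim of this paper is to determine the order of (1.2) for every $g$, with no logarithmic gap. For $\xi\in\mathbb C\setminus[a,b]$ and real $\varphi\in L^2(\mu)$, set

$$r_\xi(x)=\frac1{x-\xi},\qquad I_\varphi(\xi)=\frac{|\operatorname{Cov}(\varphi,r_\xi)|^2}{\operatorname{Var}r_\xi}.$$

For real $\xi$ and centered $\varphi$, $I_\varphi(\xi)/2$ is the limiting squared signal-to-noise ratio of one normalized probe of $(A-\xi I)^{-1}$ against the perturbation $(1+n^{-1/2}\varphi)\mu$.

Let $\mathcal E(\varphi)$ be the infimum of $u(\infty)$ over the superharmonic majorants $u$ of $I_\varphi$ on the Riemann sphere minus $[a,b]$. This is the value $\sup_\tau E\,I_\varphi(\xi_\tau)$ of an optimal stopping problem [Dynkin (1963)], for a Brownian motion started at $\infty$ and stopped before it reaches $[a,b]$. We use only the definition by majorants. Define

$$\mathcal C(g)=\sup_{\varphi\text{ nonconstant}}\frac{\operatorname{Cov}(g,\varphi)^2}{\mathcal E(\varphi)}.\tag{1.3}$$

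Our main result (Theorem 4.1) is that, under (A.1) and (A.2) below,

$$c\,\mathcal C(g)\le\underline V(g)\le\overline V(g)\le C\,\mathcal C(g),\tag{1.4}$$

with constants that do not depend on $g$. In particular, for the ridge trace they do not depend on $h$.

Section 2 transfers (1.3) to the unit disc. Sections 3 and 4 prove the two sides of (1.4). Section 5 shows that block Krylov methods with prescribed depths cannot attain (1.4), and finds the order of their worst loss. Section 6 returns to ridge regression and GCV.

Two conditions are used throughout. The first is that $\mu$ has a density $\mu'$ with

$$\text{(A.1)}\qquad[\mu]=\sup_{\text{intervals }Q\subset[a,b]}\frac1{|Q|^2}\int_Q\mu'\,dx\int_Q\frac{dx}{\mu'}<\infty.$$

This holds if $\mu'$ lies between two positive multiples of $(x-a)^\alpha(b-x)^{\alpha'}$, with $|\alpha|,|\alpha'|<1$. The letters $c,C$ denote positive constants depending only on $[\mu]$. The second condition concerns the budget:

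$$\text{(A.2)}\qquad K/\log n\to\infty,\qquad K^5/n\to0.$$

For the exact constant of Theorem 6.1, we strengthen (A.1) to

$$\text{(A.3)}\qquad\mu'(x)=\sqrt{(x-a)(b-x)}\big/\ell(x),$$

where $\ell$ is a polynomial of degree at most 2, positive on $(a,b)$. This covers the semicircle law, the arcsine law, and the Marchenko–Pastur limit for Gaussian designs with at least as many columns as rows.

## 2. The stopping problem in the unit disc.

Let $\mathbb D$ be the unit disc, $\mathbb T$ its boundary, $m$ normalized arc length and $dS$ area measure. For matrices, $\|\cdot\|$ is the Frobenius norm. We use standard facts on Hardy spaces from Garnett (1981). The function

$$x(\zeta)=\frac{a+b}2-\frac{b-a}4(\zeta+\zeta^{-1})$$

maps $\mathbb D$ conformally onto the sphere minus $[a,b]$, with $x(0)=\infty$. It identifies functions on $[a,b]$ with even functions of $z\in\mathbb T$, and

$$\int f\,d\mu=\int f\omega\,dm,\qquad\omega=\pi\sqrt{(x-a)(b-x)}\,\mu'(x).$$

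By (A.1), $\log\mu'$ belongs to every $L^p(dx)$, $p<\infty$, so $\log\omega\in L^1(m)$. Thus $\omega=|D|^2$, where $D\in H^2$ is outer with real Taylor coefficients. Let $H^2_{\mathbb R}$ be the set of $\psi=\sum_{j\ge0}\psi_j\zeta^j$ with real square-summable coefficients. Write

$$\hat f_j=\int f\,z^{j+1}D\,dm\quad(j\ge0),\qquad U_\psi(\zeta)=(1-|\zeta|^2)|\psi(\zeta)|^2.$$

We first recall a classical result.

**PROPOSITION 2.1** [Hunt, Muckenhoupt and Wheeden (1973)]. *If a weight on $\mathbb R$ satisfies the bound in* (A.1) *over all intervals, then the Hilbert transform $\mathcal H$ is bounded on the weighted $L^2$ space, with a norm controlled by that bound.*

It applies to $1/\mu'$, extended to $\mathbb R$ by successive reflections.

**LEMMA 2.1.** *Under* (A.1), *the relation $\varphi\omega=\operatorname{Re}(zD\psi)$ is a bijection between centered real $\varphi\in L^2(\mu)$ and $\psi\in H^2_{\mathbb R}$. For $f\in L^2(\mu)$,*

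$$\int f\varphi\,d\mu=\int f\,zD\psi\,dm=\sum_j\hat f_j\psi_j,\tag{2.1}$$

$$\sum_j|\hat f_j|^2\le\operatorname{Var}f\le C\sum_j|\hat f_j|^2,\tag{2.2}$$

*and for $0<|\zeta|<1$,*

$$I_\varphi(x(\zeta))\le U_\psi(\zeta)\le C\,I_\varphi(x(\zeta)).\tag{2.3}$$

PROOF. Put

$$k_\zeta=\sum_{j\in\mathbb Z}\zeta^{|j|}z^j=\tfrac14(b-a)(\zeta^{-1}-\zeta)\,r_{x(\zeta)},\qquad Y(\zeta)=\int k_\zeta\varphi\,d\mu.$$

Then $Y$ is the Herglotz integral of $\varphi\omega$. It has real coefficients, vanishes at 0, lies in $H^p$ for $p<1$, and has real part $\varphi\omega$ on $\mathbb T$. The Plemelj formula and Proposition 2.1 give

$$\int\frac{|Y|^2}\omega\,dm=\int_a^b\frac{(\varphi\mu')^2+(\mathcal H(\varphi\mu'))^2}{\mu'}\,dx\le C\operatorname{Var}\varphi.$$

Since $D$ is outer, $\psi=Y/(\zeta D)$ belongs to $H^2_{\mathbb R}$, and $\sum\psi_j^2\le C\operatorname{Var}\varphi$. Conversely, for $\psi\in H^2_{\mathbb R}$, the function $\varphi=\operatorname{Re}(zD\psi)/\omega$ is even, centered and in $L^2(\mu)$, and its function $Y$ is $\zeta D\psi\in H^1$.

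Identity (2.1) holds because $\operatorname{Im}(zD\psi)$ is odd. In (2.2) we may suppose $f$ real and centered. The left inequality is Bessel's, and the right one follows from (2.1) with $\varphi=f$.

Finally, $(\hat k_\zeta)_j=\zeta^{j+1}D(\zeta)$ and $I_\varphi(x(\zeta))=|Y(\zeta)|^2/\operatorname{Var}k_\zeta$. So (2.3) is (2.2) applied to $k_\zeta$. □

For $\psi$ analytic in $\mathbb D$, let $\mathcal E_0(\psi)$ be the infimum of $u(0)$ over superharmonic $u\ge U_\psi$. For a real square-summable sequence $G$, put

$$|G|_*=\sup\Big\{\sum_jG_j\psi_j:\ \psi\in H^2_{\mathbb R},\ \mathcal E_0(\psi)\le1\Big\}.$$

By Lemma 2.1,

$$|\hat g|_*^2\le\mathcal C(g)\le C|\hat g|_*^2.\tag{2.4}$$

If $f$ is a polynomial of degree at most $d$, then $\hat f_j=0$ for $j\ge d$. By (2.2) and a dimension count, every such sequence comes from a polynomial of degree at most $d$, unique up to a constant.

**LEMMA 2.2.** *For $0<r<1$, the dilation $\psi(r\zeta)$ satisfies $\mathcal E_0(\psi(r\,\cdot))\le\mathcal E_0(\psi)$. Moreover, for every $d\ge1$,*

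$$\frac1{ed}\sum_{j<d}|\psi_j|^2\le\mathcal E_0(\psi)\le16\sum_j\frac{|\psi_j|^2}{j+1}.\tag{2.5}$$

PROOF. If $u$ is a majorant for $\psi$, then $u(r\zeta)$ is one for its dilation. The left side of (2.5) follows by averaging $u\ge U_\psi$ over the circle $|\zeta|^2=1-1/d$.

For the right side, let $\eta=1-|\zeta|$ and apply the submean inequality to $|\psi|^2$ on the disc $|\zeta'-\zeta|<\eta/2$. There $|\zeta'/|\zeta'|-\zeta|\le2\eta$, so

$$U_\psi(\zeta)\le\frac{16}\pi\int_{\mathbb D}|\psi(\zeta')|^2\frac{1-|\zeta|^2}{|\zeta'/|\zeta'|-\zeta|^2}\,dS(\zeta').$$

The right side is harmonic in $\zeta$ and has the stated value at 0. □

## 3. A lower bound for all adaptive algorithms.

We first reduce the problem to a deterministic inequality for matrix polynomials (Section 3.1). We then attach an inner function to each run of an algorithm (Section 3.2) and prove the inequality (Section 3.3).

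### 3.1. *Reduction to a normal shift.*

Call a space $\mathcal S\subset\mathbb R[x]^K$ *admissible* if $\mathcal S=\mathcal S_K$, where

$$\mathcal S_0=\mathbb R^K,\qquad\mathcal S_k=\mathcal S_{k-1}+\mathbb R\,xs_k,\quad s_k\in\mathcal S_{k-1}.$$

Let $\mathcal F(\mathcal S)$ be the span of the matrices $s\tilde s^t+\tilde ss^t$, for $s,\tilde s\in\mathcal S$. Its elements have degree at most $2K$.

**PROPOSITION 3.1.** *Assume* (A.1) *and* (A.2). *Let $\varphi\in L^2(\mu)$ be centered and $\iota>0$. Suppose that, for all $K$, all admissible $\mathcal S$ and all $F\in\mathcal F(\mathcal S)$,*

$$\Big(\int\varphi\operatorname{tr}F\,d\mu\Big)^2\le K\iota\int\|F\|^2d\mu.\tag{3.1}$$

*Then $\underline V(g)\ge2\operatorname{Cov}(g,\varphi)^2/\iota$.*

Randomly rotated matrices with perturbed multiplicities were used by Chewi et al. (2024). The progressive generation of the rotation is as in Lu (2021). The normal approximation of Wishart matrices is due to Jiang and Li (2015) and Bubeck, Ding, Eldan and Rácz (2016); we derive the form that we need.

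PROOF. *Step 1: The matrices.* Let $x_l,\mu_l$, $l\le L=2K+1$, be the nodes and weights of the Gauss quadrature of $\mu$, which is exact up to degree $4K+1$. Let $\varphi_K$ be the projection of $\varphi$ on polynomials of degree at most $2K$. Fix $0<\varepsilon<\min(\delta,1)/4$ and put

$$n_l=(1-\varepsilon)n\mu_l+\varepsilon n/L,\qquad\delta_l=(n/K)^{1/2}\mu_l\varphi_K(x_l).$$

Then $\sum n_l=n$, $\sum\delta_l=0$, and $\delta_l^2=O(n_l)$ uniformly in $l$.

For $\theta$ in a fixed finite set $\Theta\subset\mathbb R$, choose integers $n_l(\theta)$ with sum $n$, each within 1 of $n_l+\theta\delta_l$. Let $\Lambda$ be diagonal, with the eigenvalue $x_l$ repeated $n_l(\theta)$ times. Let $A=O\Lambda O^t$, where $O$ is Haar orthogonal. For large $n$, $A\in\mathcal A_n(\delta)$. Approximating $g$ uniformly by polynomials, and noting that $L=o((n/K)^{1/2})$, we obtain

$$\operatorname{tr}g(A)=\sum_ln_lg(x_l)+(n/K)^{1/2}\{\theta\operatorname{Cov}(g,\varphi)+o(1)\}.\tag{3.2}$$

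*Step 2: Simulation of the algorithm.* Let $\mathbf w_1,\dots,\mathbf w_K$ be independent probes. For $s\in\mathbb R[x]^K$, with components $s^{(i)}$, put $s[\mathbf w]=\sum_is^{(i)}(\Lambda)\mathbf w_i$. Then

$$\langle s[\mathbf w],\tilde s[\mathbf w]\rangle=\sum_ls(x_l)^tW_l\,\tilde s(x_l),\tag{3.3}$$

where the $W_l$ are independent $K\times K$ Wishart matrices with $n_l(\theta)$ degrees of freedom.

We generate $O$ only as it is needed. Before the $k$th query $\mathbf v$, it is specified as an isometry from a space $\mathcal U$ onto the span $\mathcal U'$ of the previous queries and answers. Given the past, it is uniform among the orthogonal extensions of this isometry.

If $\mathbf v\notin\mathcal U'$, the preimage of its new direction is uniform on the unit sphere of $\mathcal U^\perp$. We generate it by projecting and normalizing the unused probe $\mathbf w_k$, and we enlarge $\mathcal U$ and $\mathcal U'$. By induction, $O^t\mathbf v=s_k[\mathbf w]$ with $s_k\in\mathcal S_{k-1}$.

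The answer is $O((xs_k)[\mathbf w])$. The image of the component of $(xs_k)[\mathbf w]$ orthogonal to $\mathcal U$ has a uniform direction in $\mathcal U'^\perp$. We draw this direction with auxiliary randomness and enlarge both spaces again.

All coefficients in these operations are functions of the inner products among $\mathbf w_i$ and $(xs_i)[\mathbf w]$, $i\le k$. Thus $\hat\tau$ has the law of the output of a procedure, not depending on $\theta$, which adaptively observes finitely many quantities

$$\sum_l\operatorname{tr}(F(x_l)W_l),\qquad F\in\mathcal F(\mathcal S),\tag{3.4}$$

where $\mathcal S$ is random and admissible. We extend this procedure to arbitrary symmetric $W_l$ by stopping if a Gram matrix fails to be positive semidefinite.

*Step 3: Normal approximation.* Let $W$ be Wishart with $N\ge2K$ degrees of freedom. Its entries on and above the diagonal are uncorrelated, with variance $2N$ on the diagonal and $N$ elsewhere. Its Kullback divergence from the normal law with the same first two moments is the difference of the entropies.

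Given the leading block $W^{(k-1)}$, the off-diagonal part of column $k$ is $\mathcal N(0,W^{(k-1)})$. Given this part also, the diagonal entry is a translate of $\chi^2_{N-k+1}$. Now $\chi^2_\nu$ has entropy $\frac12\log(4\pi e\nu)+O(1/\nu)$, and

$$E\log\det W^{(k-1)}=\sum_{i<k}E\log\chi^2_{N-i+1}=(k-1)\log N+O(k^2/N).$$

By the chain rule, the divergence is $O(K^3/N)$.

Take $N=n_l(\theta)$. Changing the mean of the normal law to $(n_l+\theta\delta_l)I$, and its variances to $2n_l$ and $n_l$, costs a divergence $O(K^2/n_l)$. Since $\sum_lK^3/n_l=O(K^5/(\varepsilon n))$, Pinsker's inequality lets us replace all the $W_l$ by these normal matrices, with an error $o(1)$ in total variation.

*Step 4: Adaptivity.* In the normal model, (3.4) has variance at least $2(1-\varepsilon)n\int\|F\|^2d\mu$. Its mean is affine in $\theta$, with slope $(n/K)^{1/2}\int\varphi\operatorname{tr}F\,d\mu$. By (3.1), the squared slope is at most $\beta^2=\iota/(2-2\varepsilon)$ times the variance.

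Center the observed functionals at $\theta=0$ and orthonormalize them as they occur. Given the past, the $i$th observation $Z_i$ is $\mathcal N(\theta\beta_i,1)$, with $\beta_i$ determined by the past. On each run all the functionals come from one space $\mathcal F(\mathcal S)$, so $\sum\beta_i^2\le\beta^2$.

Grant one more observation to make this an equality. The likelihood ratio is then $\exp(\theta Z-\theta^2\beta^2/2)$, with $Z=\sum\beta_iZ_i$. It has mean one under $\theta=0$ for every real $\theta$. Hence $Z$ is sufficient and has law $\mathcal N(\theta\beta^2,\beta^2)$.

In this experiment, the minimax risk for estimating $\theta\in\Theta$ under truncated squared loss approaches $\beta^{-2}$ as $\Theta$ and the truncation level increase [van der Vaart (1998), Chapter 8]. Truncated risks are changed by $o(1)$ in Step 3. Using (3.2), and letting $\varepsilon\to0$, we obtain the result. □

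### 3.2. *The inner function of a run.*

An *elementary factor* [Potapov (1955)] is a matrix $I-P+\zeta P$, where $P$ is a real orthogonal projection of rank one. It is symmetric, is unitary on $\mathbb T$, and has determinant $\zeta$.

**LEMMA 3.1.** *For every admissible $\mathcal S$, there is a product $\Gamma$ of $K$ elementary factors such that $\Gamma(\zeta)s(x(\zeta))$ is a polynomial in $\zeta$ for all $s\in\mathcal S$.*

PROOF. Suppose that $\Gamma_{k-1}$ has this property for $\mathcal S_{k-1}$. Then $\Gamma_{k-1}xs_k$ has at most a simple pole at 0, with a real residue. Let $P$ project on a line containing this residue, and put $\Gamma_k=(I-P+\zeta P)\Gamma_{k-1}$. □

The next lemma explains why superharmonic functions appear.

**LEMMA 3.2.** *If $\Psi$ is a product of $N$ elementary factors and $u\ge0$ is superharmonic in $\mathbb D$, then*

$$\frac1\pi\int_{\mathbb D}u\,\|\Psi'\|^2dS\le Nu(0).$$

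PROOF. Take first the Green function $u(\zeta)=\log|(1-\bar\zeta_0\zeta)/(\zeta-\zeta_0)|$. By Green's formula for $\|\Psi\|^2$, the left side equals

$$\tfrac12\operatorname{tr}\big(I-\Psi(\zeta_0)^*\Psi(\zeta_0)\big)\le-\log|\det\Psi(\zeta_0)|=N\log(1/|\zeta_0|).$$

This is the claim. It extends to Green potentials by integration, and every nonnegative superharmonic function is an increasing limit of potentials. □

### 3.3. *A dimension-free inequality.*

Put $d\lambda=(2/\pi)\log(1/|\zeta|)\,dS$, so that Green's formula reads

$$\int u\,dm-u(0)=\int\partial\bar\partial u\,d\lambda.\tag{3.5}$$

**PROPOSITION 3.2.** *There is an absolute constant $C_0$ with the following property. Let $\Psi$ be a square matrix polynomial, unitary on $\mathbb T$. Let $\psi$ be scalar and analytic near $\overline{\mathbb D}$, and let $H$ be a matrix function in $H^2$ with $H(0)=0$. Then*

$$\Big|\int\psi\operatorname{tr}(\Psi^*H)\,dm\Big|^2\le C_0\int|\psi|^2\|\Psi'\|^2d\lambda\ \int\|H\|^2dm.\tag{3.6}$$

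The proof follows the plan of Wolff's proof of the corona theorem [Garnett (1981), Chapter VIII; for matrices, Treil and Wick (2005)]. The obstacle is that the matrix Carleson embedding has a constant which grows with the dimension [Nazarov, Pisier, Treil and Volberg (2002)]. An embedding with a resolvent inserted has no such loss, a device found in Culiuc and Treil (2019). We extend $\Psi^*$ to the disc in such a way that exactly these resolvents appear.

PROOF. By density, we may suppose that $H$ is a polynomial. In $\mathbb D$, the matrices $\Delta=I-\Psi\Psi^*$ and $\tilde\Delta=I-\Psi^*\Psi$ lie between 0 and $I$, and $\|\Delta\|=\|\tilde\Delta\|$. For $i=1,2$, put

$$Q_i=(iI+\Delta)^{-1},\qquad P_i=(iI+\tilde\Delta)^{-1},$$

and let

$$Z^2=\sum_{i=1}^2\big(\|\Psi'^*Q_iH\|^2+\|HP_i\Psi'^*\|^2\big).$$

*First estimate.* For $Q=Q_i$, we have $\partial Q=-Q(\partial\Delta)Q$ and $\partial\bar\partial\Delta=-\Psi'\Psi'^*$. Differentiation gives

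$$\partial\bar\partial\operatorname{tr}(H^*QH)=\|Q^{1/2}(H'-(\partial\Delta)QH)\|^2+\|Q^{1/2}(\bar\partial\Delta)QH\|^2+\|\Psi'^*QH\|^2.$$

By (3.5), $\int\|\Psi'^*Q_iH\|^2d\lambda\le\int\|H\|^2dm$. The same argument for $\Psi^t$ and $H^t$ bounds the terms containing $P_i$. Hence

$$\int Z^2d\lambda\le4\int\|H\|^2dm.\tag{3.7}$$

*Second estimate.* The function $v=\operatorname{tr}\Delta^2$ satisfies

$$|\partial v|\le2\|\Delta\|\,\|\Psi'\|,\qquad\partial\bar\partial v=2\|\partial\Delta\|^2-2\operatorname{tr}(\Delta\Psi'\Psi'^*)\ge-2\|\Psi'\|^2.$$

Since $|\psi|^2v$ is nonnegative and vanishes on $\mathbb T$, (3.5) gives

$$0\ge\int\big(|\psi'|^2\|\Delta\|^2-4|\psi\psi'|\,\|\Delta\|\,\|\Psi'\|-2|\psi|^2\|\Psi'\|^2\big)\,d\lambda.$$

Using $4st\le s^2/2+8t^2$, we obtain

$$\int|\psi'|^2\|\Delta\|^2d\lambda\le20\int|\psi|^2\|\Psi'\|^2d\lambda.\tag{3.8}$$

*The extension.* Let $R=\Psi^*(8Q_2-3Q_1)$. On $\mathbb T$, $R=\Psi^*$. From $\Psi^*Q_i=P_i\Psi^*$, we get $\bar\partial(\Psi^*Q_i)=(i+1)P_i\Psi'^*Q_i$. Therefore

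$$\begin{aligned}\bar\partial R&=24P_2\Psi'^*Q_2-6P_1\Psi'^*Q_1\\&=12(2P_2-P_1)\Psi'^*Q_2+6P_1\Psi'^*(2Q_2-Q_1).\end{aligned}$$

Since $0\le2/(2+t)-1/(1+t)\le t/2$ for $t\ge0$, the two expressions give, respectively,

$$\|\bar\partial R\|\le12\|\Psi'\|,\qquad|\operatorname{tr}(\bar\partial R\,H)|\le9\|\Delta\|Z.$$

Next, $\partial P_i=P_i\Psi^*\Psi'P_i$ and $\partial Q_i=Q_i\Psi'\Psi^*Q_i$. By cyclicity of the trace,

$$\operatorname{tr}\big(\partial(P_i\Psi'^*Q_i)H\big)=\operatorname{tr}\big((\partial P_i)\,\Psi'^*Q_iH\big)+\operatorname{tr}\big((\partial Q_i)\,HP_i\Psi'^*\big).$$

Hence $|\operatorname{tr}(\partial\bar\partial R\,H)|\le60\|\Psi'\|Z$.

Finally, apply (3.5) to $\psi\operatorname{tr}(RH)$, which vanishes at 0:

$$\begin{aligned}\Big|\int\psi\operatorname{tr}(\Psi^*H)\,dm\Big|&=\Big|\int\big\{\psi'\operatorname{tr}(\bar\partial R\,H)+\psi\operatorname{tr}(\bar\partial R\,H')+\psi\operatorname{tr}(\partial\bar\partial R\,H)\big\}d\lambda\Big|\\&\le\int\big\{9|\psi'|\,\|\Delta\|Z+|\psi|\,\|\Psi'\|(12\|H'\|+60Z)\big\}d\lambda.\end{aligned}$$

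The Cauchy–Schwarz inequality, (3.7), (3.8) and $\int\|H'\|^2d\lambda=\int\|H\|^2dm$ complete the proof. □

We can now prove the first half of (1.4).

**PROPOSITION 3.3.** *Under* (A.1) *and* (A.2), $\underline V(g)\ge|\hat g|_*^2/(2C_0)$.

PROOF. Let $\psi\in H^2_{\mathbb R}$ be analytic near $\overline{\mathbb D}$, with $\mathcal E_0(\psi)\le1$, and let $\varphi$ correspond to it. Given $F\in\mathcal F(\mathcal S)$, take $\Gamma$ from Lemma 3.1 and put

$$\Psi=\Gamma\Gamma^t,\qquad H=\zeta D\,\Gamma F\Gamma^t.$$

Then $H\in H^2$ and $H(0)=0$. On $\mathbb T$, $\|H\|^2=\omega\|F\|^2$ and $\operatorname{tr}(\Psi^*H)=zD\operatorname{tr}F$. By (2.1), the left sides of (3.1) and (3.6) coincide.

The function $|\zeta|^{2j}$ has integral $(j+1)^{-2}$ against $d\lambda$, and integral $[(j+1)(j+2)]^{-1}$ against $(1-|\zeta|^2)dS/\pi$. Expanding $\psi\Psi'$ in a power series and using Lemma 3.2 with $N=2K$, we get

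$$\int|\psi|^2\|\Psi'\|^2d\lambda\le\frac2\pi\int U_\psi\|\Psi'\|^2dS\le4K.$$

So (3.1) holds with $\iota=4C_0$, and $\underline V(g)\ge(\sum\hat g_j\psi_j)^2/(2C_0)$. By dilation (Lemma 2.2), these functions $\psi$ suffice in the definition of $|\hat g|_*$. □

## 4. Optimality of recursions driven by noise.

Let $V^+(f)$ be the supremum of $\overline V(f)$ over all budgets with $K/\log n\to\infty$. Write $f=\sum c_j\mathcal T_j$ for the expansion of $f$ in the Chebyshev polynomials of $J$. For analytic $f$, the $c_j$ decrease geometrically.

**LEMMA 4.1.** (i) *Let $F$ be a real square matrix polynomial. If $\sum_{i,k}\langle\mathbf w_i,F_{ik}(A)\mathbf w_k\rangle$ can be computed with $N$ products, then $V^+(\operatorname{tr}F)\le2N\int\|F\|^2d\mu$.*

(ii) *For $f$ analytic near $J$, $V^+(f)\le8(\sum_jj|c_j|)^2$.*

(iii) *If $V^+(f-f_d)\to0$, then $V^+(f)\le\liminf V^+(f_d)$.*

PROOF. (i) With independent probes, the quadratic form is unbiased for $n\int\operatorname{tr}F\,d\mu_A$. Its variance is at most $2n\int\|F\|^2d\mu_A$, as one sees in an eigenbasis of $A$. Average $\lfloor K/N\rfloor$ independent copies.

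(ii) For $1\le j\le K/2$, estimate $\operatorname{tr}\mathcal T_j(A)$ from the first $k_j=\lceil K/(4j^2)\rceil$ probes of a single sequence. This takes $\sum k_j\le K$ products. The resulting estimate of $\operatorname{tr}f(A)$ has root mean squared error at most

$$\sum_{1\le j\le K/2}|c_j|(2n/k_j)^{1/2}+n\sum_{j>K/2}|c_j|,$$

and the last term tends to 0.

(iii) Give a fraction $\varepsilon$ of the budget to $f-f_d$. Then

$$V^+(f)^{1/2}\le\big(V^+(f_d)/(1-\varepsilon)\big)^{1/2}+\big(V^+(f-f_d)/\varepsilon\big)^{1/2}.$$

Let $d\to\infty$, and then $\varepsilon\to0$. □

We now describe the recursions. Let $T$ be a real, strictly lower triangular $N\times N$ matrix of operator norm at most 1. Let $E_T=(I-T^tT)^{1/2}$, and let $B$ be any real $N\times N$ matrix. Write $\vartheta(x)$ for the affine function of $x$ equal to $z+z^{-1}$. Since $T$ is nilpotent and $D(0)\ne0$, the matrix $\tilde B=D(T)^{-1}B$ is well defined. The recursion is

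$$\mathbf u_i=\sum_k\tilde B_{ik}\mathbf w_k+\sum_{k<i}\big\{T_{ik}\,\vartheta(A)\mathbf u_k-(T^2)_{ik}\mathbf u_k\big\},\qquad i=1,\dots,N.\tag{4.1}$$

Each step receives noise and requires only the one product $\vartheta(A)\mathbf u_i$.

**LEMMA 4.2.** *Under* (A.1), *if $f$ is a polynomial with $\hat f_j=\operatorname{tr}(E_TT^jB)$ for all $j\ge0$, then $V^+(f)\le CN\|B\|^2$.*

PROOF. Put

$$\begin{aligned}F&=F_0+E_T(\vartheta I-2T)(I-\vartheta T+T^2)^{-1}\tilde B\\&=F_0+\sum_{j\ge0}(z^{j+1}+z^{-j-1})E_TT^j\tilde B,\end{aligned}$$

where the constant $F_0$ makes $\int F\,d\mu=0$. Recursion (4.1) computes the quadratic form of $F$ with $N$ products.

Entry by entry, $\hat F_j=E_TT^jD(T)\tilde B=E_TT^jB$. So $\operatorname{tr}F-f$ is a known constant. By (2.2),

$$\int\|F\|^2d\mu\le C\sum_j\|E_TT^jB\|^2=C\sum_j\big(\|T^jB\|^2-\|T^{j+1}B\|^2\big)=C\|B\|^2.$$

Apply Lemma 4.1(i). □

To choose $T$, we recall the following result.

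**PROPOSITION 4.1** [Poletsky (1991); see also Bu and Schachermayer (1992)]. *Let $U$ be real and continuous on $\mathbb D$. Put $u(\zeta)=\sup\int U\circ\gamma\,dm$, the supremum being over the maps $\gamma$ analytic near $\overline{\mathbb D}$, with values in $\mathbb D$ and $\gamma(0)=\zeta$. Then $u$ is superharmonic or identically $+\infty$.*

Constant maps show that $u\ge U$. We are now in a position to prove the main theorem.

**THEOREM 4.1.** *Under* (A.1) *and* (A.2), *every real function $g$ analytic near $J$ satisfies*

$$c\,\mathcal C(g)\le\underline V(g)\le\overline V(g)\le V^+(g)\le C\,\mathcal C(g),$$

*where $c$ and $C$ depend only on $[\mu]$. The upper bound is attained by repeating a recursion* (4.1), *with a small fraction of the budget reserved for a Chebyshev remainder.*

PROOF. The lower bound is Proposition 3.3 combined with (2.4).

For a finitely supported real sequence $G$, let $\mathcal N(G)$ be the infimum of $N^{1/2}\|B\|$ over the representations $G_j=\operatorname{tr}(E_TT^jB)$. If $G_j=0$ for $j\ge d$, the $d\times d$ shift matrix gives $\operatorname{tr}(E_TT^jB)=B_{d-j,d}$. Hence

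$$\mathcal N(G)^2\le d\sum G_j^2.\tag{4.2}$$

The functional $\mathcal N$ is homogeneous, and it is also subadditive. Indeed, given two representations, take the direct sum of $k_1$ copies of $(T_1,B_1/k_1)$ and $k_2$ copies of $(T_2,B_2/k_2)$. This represents the sum of the two sequences, and

$$\inf_{k_1,k_2}(k_1N_1+k_2N_2)\Big(\frac{\|B_1\|^2}{k_1}+\frac{\|B_2\|^2}{k_2}\Big)=\big(N_1^{1/2}\|B_1\|+N_2^{1/2}\|B_2\|\big)^2.$$

Let $f$ be a polynomial. By the Hahn–Banach theorem, there is a real sequence $(\psi_j)$ such that

$$\sum\hat f_j\psi_j=\mathcal N(\hat f),\qquad\Big|\sum G_j\psi_j\Big|\le\mathcal N(G)\quad\text{for all }G.$$

By (4.2), $\sum_{j<d}\psi_j^2\le d$, so $\psi$ is analytic in $\mathbb D$. Also $|\operatorname{tr}(E_T\psi(T)B)|\le N^{1/2}\|B\|$ for all $B$, that is,

$$\|\psi(T)\|^2-\|T\psi(T)\|^2\le N.\tag{4.3}$$

This remains true for complex strictly lower triangular contractions: replacing each entry by its real $2\times2$ representation doubles both sides.

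Let $\gamma$ be as in Proposition 4.1, with $\gamma(0)=0$. Take for $T$ the $N\times N$ lower triangular Toeplitz matrix of its Taylor coefficients, which is a contraction. Then $\psi(T)$ and $T\psi(T)$ are the corresponding matrices of $\psi\circ\gamma$ and $\gamma\cdot(\psi\circ\gamma)$. Dividing (4.3) by $N$ and letting $N\to\infty$ gives

$$\int(1-|\gamma|^2)|\psi\circ\gamma|^2dm\le1.$$

By Proposition 4.1, $\mathcal E_0(\psi)\le1$. Testing with the dilations of $\psi$, we obtain $\mathcal N(\hat f)\le|\hat f|_*$. Lemma 4.2 then gives $V^+(f)\le C|\hat f|_*^2$.

Finally, let $f_d$ be the Chebyshev partial sums of $g$. By (2.2) and (2.5), $|\hat{\mathcal T}_j|_*\le(ej)^{1/2}$, so $|\hat g-\hat f_d|_*\to0$. Parts (ii) and (iii) of Lemma 4.1 give $V^+(g)\le C|\hat g|_*^2\le C\,\mathcal C(g)$. □

REMARK 4.1. The proof uses only direct sums of real or complex Toeplitz matrices. So recursions whose feedback coefficients do not change with time are sufficient. Iterations driven by noise are familiar as samplers of normal laws [e.g., Fox and Parker (2017)].

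## 5. Comparison with block Krylov methods.

A *block Krylov method* here fixes depths $d_i\ge1$ with $\sum d_i\le K$, draws independent probes, and returns any function of the vectors $A^j\mathbf w_i$, $j\le d_i$. Let $\overline V_{\rm Kr}$ and $\underline V_{\rm Kr}$ be the quantities (1.2) restricted to these methods.

Let $p_j$ be the orthonormal polynomials of $\mu$. Put $g_j=\int gp_j\,d\mu$ and $v_l=g_{2l-1}^2+g_{2l}^2$. If $g$ is a polynomial of degree at most $2d$, then for any $k_1\ge\dots\ge k_d>0$,

$$\overline V_{\rm Kr}(g),\ V^+(g)\ \le\ 2\sum_lk_l\ \sum_lv_l/k_l.\tag{5.1}$$

By homogeneity and continuity, it is enough to check this for integers. Let $k_l$ probes have depth at least $l$, and apply the proof of Lemma 4.1(i) to the diagonal matrix

$$F_{ii}=\sum_{l\le d_i}(g_{2l-1}p_{2l-1}+g_{2l}p_{2l})/k_l.$$

A quadratic form of degree $2d_i$ requires $d_i$ products, and (5.1) follows. This is the multilevel estimate of Hallman and Troester (2022), written in the basis $p_j$.

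In the other direction, for nonzero $\psi\in H^2_{\mathbb R}$,

$$\underline V_{\rm Kr}(g)\ge2\Big(\sum_j\hat g_j\psi_j\Big)^2\Big/\sup_{d\ge1}\frac1d\sum_{j<2d}\psi_j^2.\tag{5.2}$$

Indeed, in the proof of Proposition 3.1, the observed vectors are now an independent Haar rotation of the $\Lambda^j\mathbf w_i$. They can be generated from their Gram matrix. So (3.1) is needed only for the space of vectors whose $i$th component has degree at most $d_i$, with $d_i=0$ for unused probes. There $\deg F_{ii}\le2d_i$. By (2.1), (2.2) and the Cauchy–Schwarz inequality, (3.1) holds with $\iota$ equal to the supremum in (5.2).

**THEOREM 5.1.** *Assume* (A.1) *and* (A.2), *and let $d\ge2$. Every polynomial $g$ of degree at most $d$ satisfies*

$$\overline V_{\rm Kr}(g)\le C(\log d)\,\underline V(g),$$

*and some nonconstant polynomial $g$ of degree at most $d$ satisfies*

$$\underline V_{\rm Kr}(g)\ge c(\log d)\,\overline V(g).$$

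PROOF. With $k_l=1/l$, (5.1) is at most $2(1+\log d)\sum jg_j^2$. Subtract from $g$ a polynomial of degree at most $k$ with the same coefficients $\hat g_0,\dots,\hat g_{k-1}$. Then (2.2) gives $\sum_{j>k}g_j^2\le C\sum_{j\ge k}\hat g_j^2$. Summing over $k\ge0$, and using (2.5) with $\psi_j=(j+1)\hat g_j$, we get

$$\sum jg_j^2\le C\sum(j+1)\hat g_j^2\le16C|\hat g|_*^2.$$

The first claim follows from Proposition 3.3.

For the second claim, we place oscillations of different frequencies in different parts of the spectrum. Fix an integer $L\ge2$. Let $\chi_1,\dots,\chi_{14L}$ be the polynomials

$$L^{-1}\sum_{j<L}\cos(jk/L)\zeta^j,\qquad L^{-1}\sum_{j<L}\sin(jk/L)\zeta^j,\qquad k=1,\dots,7L.$$

Each is bounded by 1 in $\mathbb D$, and has squared $H^2$ norm at most $1/L$.

If $|\zeta_0|=e^{-1/L}$, choose $k/L$ within $1/L$ of $\arg\zeta_0\in(0,2\pi]$. The real part of $L^{-1}\sum_{j<L}(\zeta_0e^{-ik/L})^j$ is at least $e^{-1}\cos1$. So there is a first index $l(\zeta_0)$ with $|\chi_{l(\zeta_0)}(\zeta_0)|\ge1/11$.

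For an integer $R\ge2$, put

$$N_l=LR^l,\qquad\psi=\sum_lN_l^{1/2}\zeta^{N_l}\chi_l.$$

The summands have disjoint frequencies, so the supremum in (5.2) is at most $4/L$. On the circle $|\zeta|=e^{-1/N_l}$, we have $1-|\zeta|^2\ge1/N_l$, and hence

$$U_\psi^{1/2}\ge e^{-1}|\chi_l|-\sum_{k\ge1}\big(R^{-k/2}+R^{k/2}e^{-R^k}\big).$$

Fix $R$ so that the last sum is at most $1/(22e)$.

Draw $\zeta_0$ uniformly on $|\zeta_0|=e^{-1/L}$. Then draw $\zeta$ from the harmonic measure, seen from $\zeta_0$, of the circle of radius $\exp(-1/N_{l(\zeta_0)})$. The law $\Pi$ of $\zeta$ satisfies $\int u\,d\Pi\le u(0)$ for superharmonic $u$. Since each $|\chi_l|$ is subharmonic,

$$Z:=\int U_\psi\,d\Pi\ge(22e)^{-2}.$$

Put $G_j=\operatorname{Re}\int(1-|\zeta|^2)\overline{\psi(\zeta)}\,\zeta^j\,d\Pi$. Then $\sum G_j\psi_j=Z$, and $|G|_*^2\le Z$ by the Cauchy–Schwarz inequality.

It remains to truncate $G$. Multiply it by the de la Vallée Poussin weights, equal to 1 up to $\deg\psi$ and decreasing linearly to 0 at $2\deg\psi$. On test functions, this operation is an integral of rotations against an even kernel of $L^1$ norm at most 3. Averaging the rotated majorants shows that it multiplies $\mathcal E_0$ by at most 9.

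We obtain a polynomial $g$ of degree at most $4LR^{14L}$, with $\sum\hat g_j\psi_j=Z$ and $|\hat g|_*^2\le9Z$. Thus $\overline V(g)\le CZ$ by Theorem 4.1, while $\underline V_{\rm Kr}(g)\ge LZ^2/2$ by (5.2). For large $d$, take $L$ of order $\log d$. For bounded $d$, take $g(x)=x$ and use Theorem 4.1. □

## 6. Optimal fast versions of GCV.

We now return to ridge regression, and suppose that $J\subset[0,\infty)$.

### 6.1. *The exact price of a probe.*

For the ridge trace under (A.3), the multilevel estimate loses nothing, even in the constant.

**THEOREM 6.1.** *Assume* (A.2) *and* (A.3). *Let $h>0$, $g(x)=x/(x+h)$ and $\kappa=(b+h)/(a+h)$. Then*

$$\underline V(g)=\overline V(g)=(\kappa^{1/2}+\kappa^{-1/2})\operatorname{Var}g.$$

*Thus the accuracy of one probe of $\operatorname{tr}M(h)$ costs exactly $(\kappa^{1/2}+\kappa^{-1/2})/2$ products.*

PROOF. By the Fejér–Riesz theorem, $D=(1-\zeta^2)/q(\zeta)$, where $q$ is a real polynomial of degree at most 2 without zeros in $\mathbb D$. On $\mathbb T$, $D/\bar D=-z^2q(1/z)/q(z)$, which is a finite Blaschke product. Hence, for $\psi\in H^2_{\mathbb R}$,

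$$\int\frac{(\operatorname{Re}zD\psi)^2}\omega\,dm=\frac12\int|\psi|^2dm+\frac12\operatorname{Re}\int z^2\frac D{\bar D}\psi^2dm=\frac12\int|\psi|^2dm.\tag{6.1}$$

The functions

$$\frac{\sqrt2\operatorname{Re}(z^jD)}\omega=\frac{z^{j+1}q(1/z)-z^{-j-1}q(z)}{\sqrt2\,(z-z^{-1})},\qquad j\ge1,$$

are therefore centered and orthonormal. They are polynomials of degree $j$ in $x$, so we may take them as the $p_j$. Thus $g_j=\sqrt2\,\hat g_{j-1}$.

Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so that $x(\rho)=-h$. Then $g$ is an affine function of $k_\rho$. Consequently $g_j=g_1\rho^{j-1}$ and $\operatorname{Var}g=g_1^2/(1-\rho^2)$. The claimed value is

$$V_0=2g_1^2(1+\rho^2)/(1-\rho^2)^2.$$

For the upper bound, apply (5.1) with $k_l=v_l^{1/2}$ to the partial sums of $\sum g_jp_j$. This gives at most $2(\sum v_l^{1/2})^2=V_0$. The remainders have $V^+\to0$, by Theorem 4.1, (2.4) and (2.5). Lemma 4.1(iii) gives $\overline V(g)\le V_0$.

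For the lower bound, take $\psi_r=(1+\rho\zeta)/(1-r\zeta^2)$, with $0<r<1$, and the corresponding $\varphi$. Given $F\in\mathcal F(\mathcal S)$ and $\Gamma$ as in Lemma 3.1, put $\Omega=\Gamma^t\Gamma$. Since $\operatorname{tr}(\Omega F)=\operatorname{tr}(\Gamma F\Gamma^t)$ is a polynomial in $\zeta$,

$$\int\varphi\operatorname{tr}F\,d\mu=\int zD\psi_r\operatorname{tr}\big((I-\Omega)F\big)\,dm.$$

Take real parts, use the Cauchy–Schwarz inequality, and apply (6.1) to each entry of $\psi_r(I-\Omega)$. This gives

$$\Big(\int\varphi\operatorname{tr}F\,d\mu\Big)^2\le\frac12\int|\psi_r|^2\|I-\Omega\|^2dm\ \int\|F\|^2d\mu.\tag{6.2}$$

On $\mathbb T$, $|1-rz^2|\ge\frac12(1+r)|1-z^2|$, so

$$|\psi_r|^2\le\frac1{(1+r)^2}\Big\{\frac{(1+\rho)^2}{|1-z|^2}+\frac{(1-\rho)^2}{|1+z|^2}\Big\}.$$

For $z_0=\pm1$, the matrix $\Gamma(z_0)$ is real orthogonal, so $\Omega(z_0)=I$. Write $\Omega=\Omega_1\cdots\Omega_{2K}$, with elementary factors $\Omega_i=I-P_i+zP_i$. Then

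$$\frac{\Omega(z)-I}{z-z_0}=\sum_i\Omega_1(z)\cdots\Omega_{i-1}(z)\,P_i\,\Omega_{i+1}(z_0)\cdots\Omega_{2K}(z_0).$$

Each term has norm 1 on $\mathbb T$. The terms are orthogonal in $L^2(m)$ because $P_i\Omega_i(z)=zP_i$. Hence $\int\|I-\Omega\|^2|z-z_0|^{-2}dm=2K$.

So (6.2) gives (3.1) with $\iota=2(1+\rho^2)/(1+r)^2$. As $r\to1$,

$$\operatorname{Cov}(g,\varphi)\to\frac{g_1(1+\rho^2)}{\sqrt2\,(1-\rho^2)}.$$

Proposition 3.1 yields $\underline V(g)\ge V_0$. □

### 6.2. *The selected parameter.*

Let $\nu_{\mathbf y}$ be the measure defined by $\int f\,d\nu_{\mathbf y}=n^{-1}\langle\mathbf y,f(A)\mathbf y\rangle$. Then (1.1) is $e_{\mathbf y}/t_A^2$, where

$$t_A(h)=\int\frac{d\mu_A}{x+h},\qquad e_{\mathbf y}(h)=\int\frac{d\nu_{\mathbf y}}{(x+h)^2}.$$

Let $\hat h_G$ be its minimizer on a compact interval $\mathcal I\subset(0,\infty)$. Fix a nonzero finite measure $\nu$ on $J$, and define $t_0,e_0$ from $\mu,\nu$ in the same way.

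We call the limit *nondegenerate* if $\mathcal L=\log(e_0/t_0^2)$ has a unique minimizer $h_0$ on $\mathcal I$, which is interior and satisfies $\mathcal L''(h_0)>0$. In that case, put

$$\chi(x)=\frac2{\mathcal L''(h_0)}\ \frac\partial{\partial h}\,\frac1{(x+h)t_0(h)}\bigg|_{h=h_0}.$$

**THEOREM 6.2.** *Assume* (A.1), (A.2) *and a nondegenerate limit. Consider algorithms which are given $\mathbf y$, use $K$ products and return $\hat h$. Let $R_n(\delta)$ be the minimax value of $E(\hat h-\hat h_G)^2$ over the pairs $(A,\mathbf y)$ with $A\in\mathcal A_n(\delta)$ and $\nu_{\mathbf y}$ within $\delta$ of $\nu$. Then*

$$0<c\,\mathcal C(\chi)\le\lim_{\delta\downarrow0}\liminf_nnK\,R_n(\delta)\le\lim_{\delta\downarrow0}\limsup_nnK\,R_n(\delta)\le C\,\mathcal C(\chi).$$

PROOF. Since $I_\varphi\le\operatorname{Var}\varphi$, we have $\mathcal C(\chi)\ge\operatorname{Var}\chi>0$.

By the implicit function theorem, the minimizer $\Phi(t,e)$ of $e/t^2$ is continuously differentiable near $(t_0,e_0)$ in $C^2(\mathcal I)\times C^2(\mathcal I)$. Its partial derivative $\Phi'$ in $t$, at this point, satisfies $\Phi't_A=n^{-1}\operatorname{tr}\chi(A)$. Below, $\eta$ denotes a quantity which tends to 0 with $\delta$.

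For the lower bound, take the direct sum of the matrices of Proposition 3.1 with a known diagonal block of fixed size. Let $\mathbf y$ be supported on this block, with $\nu_{\mathbf y}$ a fixed discrete measure within $\delta$ of $\nu$. As $\theta$ ranges over $\Theta$, $t_A$ moves by $O((nK)^{-1/2})$ in $C^2(\mathcal I)$. Therefore

$$\hat h_G=h_n+(nK)^{-1/2}\{\theta\operatorname{Cov}(\chi,\varphi)+O(\eta)+o(1)\},$$

where $h_n$ does not depend on $\theta$. This replaces (3.2). The proofs of Propositions 3.1 and 3.3 then apply, with $\delta\to0$ before $\Theta$ and the truncation level are increased.

For the upper bound, $O(\log n)$ products give a Chebyshev approximation $\tilde e$ of $e_{\mathbf y}$, with error $O(1/n)$ in $C^2(\mathcal I)$. With $\varepsilon K$ products, the estimate in Lemma 4.1(ii) gives a function $\tilde t$ such that

$$E\|\tilde t-t_A\|_{C^2}^4=O((\varepsilon nK)^{-2}).$$

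This follows from Minkowski's inequality. Indeed, the Chebyshev coefficients of $(x+h)^{-1}$ decrease geometrically in $C^2(\mathcal I)$, and the $L^4$ and $L^2$ norms of centered normal quadratic forms are comparable.

Use the remaining products for the estimate $\hat\tau$ of $\operatorname{tr}\chi(A)$ given by Theorem 4.1. Return

$$\hat h=\Phi(\tilde t,\tilde e)-\Phi'\tilde t+\hat\tau/n,$$

truncated to $\mathcal I$. If $(\tilde t,\tilde e)$ is outside the domain of $\Phi$, return $h_0$. For small $\delta$, off an event of probability $O((nK)^{-2})$,

$$|\hat h-\hat h_G|\le n^{-1}|\hat\tau-\operatorname{tr}\chi(A)|+\eta\|\tilde t-t_A\|_{C^2}+O(1/n).$$

Let $n\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. □

## 7. Remarks.

REMARK 7.1. The proof of Theorem 6.2 uses only the smooth dependence of the criterion on $(t_A,e_{\mathbf y})$. It therefore applies to $C_L(h)=h^2e_{\mathbf y}(h)+2\sigma^2(1-ht_A(h))$, with the corresponding nondegeneracy condition and function $\chi$. For both criteria, the best distance between a fast choice and the exact one is of order $(nK)^{-1/2}$.

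REMARK 7.2. Here $\mu$ and $g$ are fixed while $n\to\infty$. The designs in the GCV theorem of Girard (1991), whose conditioning deteriorates with $n$, are not covered, although the constants in (1.4) are uniform in $h$. Spectra with gaps or atoms are excluded by (A.1). We count products with $A$, and do not treat separate access to $X$ and $X^t$. The restriction $K^5/n\to0$ comes from the normal approximation in Proposition 3.1, and we do not know how far it can be relaxed.

REMARK 7.3. The recursion in Theorem 4.1 depends on $\mu$ and $g$, and its existence is obtained by duality. We have not studied its numerical construction or its behavior in finite precision. The sharp constant for general $g$ also remains open.
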